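# A direct convergence proof for sequential feedback optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential feedback optimization steers a nonlinear plant toward an optimal steady state by linearizing it at each visited point. The main theorem of Huang and Grammatico bounds the asymptotic input error of this method under a spectral condition on the step size. Their argument uses three lemmas and a comparison with an ideal algorithm. We give a self-contained proof that consists of one sensitivity estimate and one contraction step. Under the same assumptions and the same spectral condition, it shows that the error tends to zero geometrically, which implies their bound. The observation that preserves the spectral condition is that the symmetry of second differences of the plant map separates the effects of the state and of the input on the sensitivity. The same contraction step gives exact convergence of the multi-timescale variant for every inner loop length.

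## 1 Introduction

Many control systems must settle at an operating point that minimizes a cost, although the disturbances that determine this point are unknown. Feedback optimization (FO) approaches this task by running a gradient method on measured outputs [6]. The gradient involves the Jacobian of the steady-state map, which is hard to obtain for large nonlinear plants such as wind farms.

Huang and Grammatico [7] replace this Jacobian with the steady-state gain of the plant linearized at the current state and input. They call the method sequential feedback optimization (SFO). Their main result [7, Theorem 3.6] states that the input converges to an explicit neighborhood of the optimum whenever a certain $2\times2$ matrix $M$ has spectral radius below one.

Their proof has four parts. It bounds the Lipschitz constant of the linearized sensitivity, bounds the distance between the measured and steady-state outputs, proves convergence of an ideal algorithm that knows the true Jacobian, and compares the two trajectories.

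However, the linearized sensitivity is exact at the optimal steady state, so the iterates can be compared directly with that point. The difficulty is to do so without strengthening the condition on $M$. This paper resolves that difficulty with a short sensitivity estimate.

### 1.1 Related work

**Feedback Optimization.** The closest work is [7]. We take from it the setting, the algorithms and the splitting of the gradient error used in its Appendix C. The hybrid extension [8] reuses the lemmas of [7] and the comparison with the ideal algorithm, and again obtains a neighborhood. The stochastic extension [9] retains a residual term for constant step sizes and obtains exact convergence for diminishing ones. Carnevale et al. [3] prove linear convergence of general two-timescale iterations under a different threshold, and apply it to FO with the true Jacobian. Our Lyapunov function is the maximum of two weighted errors. This is a standard small-gain construction [10], used for FO by Bianchi and Dörfler [1].

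**Implicit Differentiation.** In bilevel optimization, it is known that evaluating the implicit gradient at an unconverged inner iterate is compatible with exact linear convergence [11], [13]. Those results have their own hypotheses and step-size rules. The error of such derivative estimates is studied in [2], [5]. As in [2], we begin by subtracting the linear systems satisfied by the exact and approximate Jacobians. We then use the second-difference argument from the classical proof that mixed partial derivatives commute [12, Chapter 9]. For FO with a fixed approximate Jacobian, see [4].

### 1.2 Contributions

**A Direct Proof:** We prove [7, Theorem 3.6] from one lemma and a one-step inequality. The ideal algorithm, the output-mismatch estimate and the perturbed matrix recursion are not needed. No result of the papers above is invoked.

**Exact Convergence:** The proof gives geometric convergence to the optimum itself, for SFO and for its multi-timescale variant. To our knowledge, this has not been shown before under the spectral condition of [7].

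Section 2 fixes the setting. Section 3 treats SFO, Section 4 treats the multi-timescale variant, and Section 5 concludes. The proofs are in the appendices.

**Notations.** Vectors carry the Euclidean norm and matrices the induced norm. We write $\rho(M)$ for the spectral radius of $M$ and $\mathrm{proj}_{\mathcal U}$ for the Euclidean projection onto $\mathcal U$. For vector-valued maps, $\nabla$ is the Jacobian, and $\nabla f=[\nabla_xf\ \ \nabla_uf]$.

## 2 Problem formulation

The plant is

$$x^+=f(x,u)+w_1,\qquad y=x+w_2. \tag{1}$$

Here $f:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$ is continuously differentiable, $w_1,w_2$ are constant disturbances, and $u$ lies in a nonempty compact convex set $\mathcal U$. The full-state output in (1) is the standing hypothesis of [7, Section 3.2], under which the main theorem and its constants are stated.

Let $\phi(u)$ denote the solution of $x=f(x,u)+w_1$, and let $h(u):=\phi(u)+w_2$. For a continuously differentiable cost $J$, the steady-state problem is

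$$\min_{u\in\mathcal U}\ J(u,h(u)). \tag{2}$$

The next two assumptions are those of [7].

**Assumption 2.1.** For all $x,x'\in\mathbb R^n$ and $u,u'\in\mathcal U$:

(i) $\|\nabla_xf(x,u)\|\le\rho_f$, where $\rho_f\in(0,1)$.

(ii) $\|\nabla_uf(x,u)\|\le G_u^f$, and

$$\begin{aligned}
\|\nabla_xf(x,u)-\nabla_xf(x',u')\|&\le L_{f,x}\,(\|x-x'\|+\|u-u'\|),\\
\|\nabla_uf(x,u)-\nabla_uf(x',u')\|&\le L_{f,u}\,(\|x-x'\|+\|u-u'\|).
\end{aligned}$$

(iii) $\|h(u)-h(u')\|\le L_h\|u-u'\|$.

**Assumption 2.2.** For all $u,u'\in\mathcal U$ and $y,y'\in\mathbb R^n$:

(i) $\|\nabla_uJ(u,y)\|\le G_u^J$, $\|\nabla_yJ(u,y)\|\le G_y^J$, and

$$\begin{aligned}
\|\nabla_uJ(u,y)-\nabla_uJ(u',y')\|&\le L_{J,u}\,(\|u-u'\|+\|y-y'\|),\\
\|\nabla_yJ(u,y)-\nabla_yJ(u',y')\|&\le L_{J,y}\,(\|u-u'\|+\|y-y'\|).
\end{aligned}$$

(ii) $(\nabla_uJ(u,y)-\nabla_uJ(u',y))^\top(u-u')\ge\mu_J\|u-u'\|^2$, where $\mu_J>0$.

For $z=(x,u)$ in $\mathcal Z:=\mathbb R^n\times\mathcal U$, define the linearized sensitivity

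$$S(z):=(I-\nabla_xf(z))^{-1}\nabla_uf(z), \tag{3}$$

which is denoted $\widetilde{\nabla h}$ in [7]. By Assumption 2.1(i) and Banach's fixed-point theorem, $\phi$ is well defined on $\mathcal U$. By the implicit function theorem, it is continuously differentiable, and $\nabla h(u)=S(\phi(u),u)$.

Since $\mathcal U$ is compact, (2) has a minimizer $u^*$. We fix one and set

$$x^*:=\phi(u^*),\qquad y^*:=h(u^*),\qquad z^*:=(x^*,u^*),\qquad S^*:=S(z^*)=\nabla h(u^*).$$

With $g^*:=\nabla_uJ(u^*,y^*)+S^{*\top}\nabla_yJ(u^*,y^*)$, first-order optimality reads

$$g^{*\top}(u-u^*)\ge0\qquad\text{for all }u\in\mathcal U. \tag{4}$$

## 3 Sequential FO algorithm and exact convergence

### 3.1 Algorithm

We recall the method of [7], omitting the hats on its iterates.

**Algorithm 1 (SFO).** Given $\alpha>0$ and $z_0=(x_0,u_0)\in\mathcal Z$, repeat for $k=0,1,\dots$, with $z_k=(x_k,u_k)$:

$$\begin{aligned}
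y_k&=x_k+w_2,\\
g_k&=\nabla_uJ(u_k,y_k)+S(z_k)^\top\nabla_yJ(u_k,y_k),\\
u_{k+1}&=\mathrm{proj}_{\mathcal U}(u_k-\alpha g_k),\\
x_{k+1}&=f(x_k,u_k)+w_1.
\end{aligned}$$

The step-size condition of [7] is $\rho(M)<1$, where

$$M:=\begin{bmatrix}q+\alpha C_1&\alpha C_2\\ G_u^f&\rho_f\end{bmatrix},\qquad q:=\sqrt{1-2\alpha\mu_J+\alpha^2L_{J,u}^2},$$

$$C_1:=L_hL_{J,y}+G_y^JC,\qquad C_2:=L_{J,u}+L_hL_{J,y},\qquad C:=\frac{(1-\rho_f)L_{f,u}+G_u^fL_{f,x}}{(1-\rho_f)^2}(1+L_h).$$

### 3.2 Convergence analysis

Our only auxiliary result bounds the sensitivity error, with separate weights on the state error and the input error.

**Lemma 3.1.** *Under Assumption 2.1, for all $z=(x,u)\in\mathcal Z$ and $v\in\mathcal U-u^*$, we have $\|S^*v\|\le L_h\|v\|$ and*

$$\|(S(z)-S^*)v\|\le\frac{1+L_h}{1-\rho_f}\Big(L_{f,x}\|x-x^*\|+L_{f,u}\|u-u^*\|\Big)\|v\|. \tag{5}$$

These weights fit the constant $C$ exactly. In terms of the input-to-state gain $\gamma_0:=G_u^f/(1-\rho_f)$, the definition of $C$ becomes

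$$C=\frac{1+L_h}{1-\rho_f}\,\big(L_{f,x}\gamma_0+L_{f,u}\big). \tag{6}$$

This identity leads to the main result.

**Theorem 3.2.** *Suppose that Assumptions 2.1–2.2 hold and $\rho(M)<1$. There are $\gamma>0$ and $\lambda\in(0,1)$ such that, with*

$$V(x,u):=\max\big\{\|u-u^*\|,\ \|x-x^*\|/\gamma\big\}, \tag{7}$$

*every trajectory of Algorithm 1 satisfies $V(z_k)\le\lambda^kV(z_0)$. In particular, the minimizer $u^*$ is unique, and the bound of [7, Theorem 3.6] holds:*

$$\limsup_{k\to\infty}\|u_k-u^*\|=0\le\frac{\alpha^2CL_h(G_u^J+L_hG_y^J)}{(1-\rho_f)(1-\rho(M))}. \tag{8}$$

**Remark 3.3.** The estimate of [7, Lemma 3.2] gives both errors the same weight $C/(1+L_h)$. Using it in place of (5) in our proof would replace $C$ by $C(1+\gamma_0)/(1+L_h)$ in the step-size condition. That constant is larger whenever $C>0$ and $L_h<\gamma_0$. Lemma 3.1 is what allows the direct argument to cover every step size admitted in [7].

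**Remark 3.4.** As stated, [7, Theorem 3.6] is in fact equivalent to $u_k\to u^*$. Replacing $(J,\alpha)$ by $(cJ,\alpha/c)$ leaves the iterates, $u^*$ and $M$ unchanged, but divides the right side of (8) by $c$, and $c>0$ is arbitrary. This scaling is possible because a factor $G_y^J$ in the recursion of [7, Appendix D] is absent from the last display of that proof. Theorem 3.2 establishes the bound both with and without that factor.

## 4 Sequential multi-timescale FO algorithm and exact convergence

The second method of [7] keeps each sensitivity matrix for $T\ge1$ consecutive steps. We index it by plant steps, so that its $j$-th outer iterate is $z_{jT}$.

**Algorithm 2 (SMTFO).** Run Algorithm 1 with $S(z_k)$ replaced by $S(z_{jT})$ for $jT\le k<(j+1)T$, $j=0,1,\dots$

**Theorem 4.1.** *Under the hypotheses of Theorem 3.2, and with the same $V$ and $\lambda$, every trajectory of Algorithm 2 satisfies*

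$$V(z_k)\le\lambda^{\lceil k/T\rceil}V(z_0)\qquad\text{for all }k\ge0.$$

The asymptotic error, which [7, Theorem 4.1] bounds by a quantity growing linearly in $T$, is therefore zero for every $T$.

## 5 Conclusion

The convergence theorem for SFO follows from a one-step contraction toward the optimal steady state. Once the sensitivity error is weighted as in Lemma 3.1, the spectral condition of [7] supplies the inequality that this contraction needs. Under that condition, neither linearizing away from steady state nor reusing a linearization leaves a residual error.

## Appendix A. Proof of Lemma 3.1

The vector $S^*v$ is the limit of $(h(u^*+tv)-h(u^*))/t$ as $t\downarrow0$. Hence Assumption 2.1(iii) gives $\|S^*v\|\le L_h\|v\|$.

Put $d:=(S^*v,v)$. By (3), $\nabla f(z^*)d=S^*v$, and therefore

$$(I-\nabla_xf(z))(S(z)-S^*)v=\nabla f(z)d-S^*v=(\nabla f(z)-\nabla f(z^*))d. \tag{A.1}$$

To bound the right side, we exchange the roles of $d$ and $z-z^*$. Let $\zeta_s:=z^*+s(z-z^*)$ and $t\in(0,1)$. For $0\le s\le1-t$, both $\zeta_s$ and $\zeta_s+td$ are convex combinations of $z^*$, $z$ and $z^*+d$, so they lie in $\mathcal Z$. The fundamental theorem of calculus gives

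$$\begin{aligned}
&\frac{f(\zeta_{1-t}+td)-f(\zeta_{1-t})}{t}-\frac{f(z^*+td)-f(z^*)}{t}\\
&\qquad=\int_0^{1-t}\frac{\nabla f(\zeta_s+td)-\nabla f(\zeta_s)}{t}\,(z-z^*)\,ds.
\end{aligned}\tag{A.2}$$

By Assumption 2.1(ii), the integrand, and hence the integral, has norm at most

$$\big(\|S^*v\|+\|v\|\big)\big(L_{f,x}\|x-x^*\|+L_{f,u}\|u-u^*\|\big). \tag{A.3}$$

Since $f$ is continuously differentiable, the left side of (A.2) tends to the right side of (A.1) as $t\downarrow0$. By Assumption 2.1(i), the left side of (A.1) has norm at least $(1-\rho_f)\|(S(z)-S^*)v\|$. This quantity is thus at most (A.3), and $\|S^*v\|\le L_h\|v\|$ yields (5). ∎

## Appendix B. Proof of Theorem 3.2

**One step.** Let $\gamma>0$, to be chosen below, and suppose that $V(z_k)\le r$. This means

$$\|u_k-u^*\|\le r,\qquad\|y_k-y^*\|=\|x_k-x^*\|\le\gamma r.$$

For the state, Assumption 2.1(i)–(ii) gives

$$\|x_{k+1}-x^*\|=\|f(z_k)-f(z^*)\|\le(\rho_f\gamma+G_u^f)\,r. \tag{B.1}$$

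For the input, put $v:=u_{k+1}-u^*\in\mathcal U-u^*$. The projection satisfies $(u_k-\alpha g_k-u_{k+1})^\top v\ge0$, and (4) gives $\alpha g^{*\top}v\ge0$. Adding these inequalities, we obtain

$$\begin{aligned}
\|v\|^2&\le\big[u_k-u^*-\alpha(g_k-g^*)\big]^\top v\\
&=\big[u_k-u^*-\alpha\big(\nabla_uJ(u_k,y_k)-\nabla_uJ(u^*,y_k)\big)\big]^\top v\\
&\quad-\alpha\big[\nabla_uJ(u^*,y_k)-\nabla_uJ(u^*,y^*)\big]^\top v\\
&\quad-\alpha\big[\nabla_yJ(u_k,y_k)-\nabla_yJ(u^*,y^*)\big]^\top S^*v\\
&\quad-\alpha\,\nabla_yJ(u_k,y_k)^\top(S(z_k)-S^*)v.
\end{aligned}\tag{B.2}$$

By Assumption 2.2, the bracket in the first of the four terms has squared norm at most $(1-2\alpha\mu_J+\alpha^2L_{J,u}^2)\|u_k-u^*\|^2\le q^2r^2$. We bound the other three terms by Assumption 2.2(i) and Lemma 3.1. This gives $\|v\|^2\le\theta(\gamma)\,r\|v\|$, where, term by term,

$$\theta(\gamma):=q+\alpha L_{J,u}\gamma+\alpha L_hL_{J,y}(1+\gamma)+\alpha G_y^J\,\frac{1+L_h}{1-\rho_f}\,(L_{f,x}\gamma+L_{f,u}).$$

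Together with (B.1), this shows that

$$V(z_{k+1})\le\lambda r,\qquad\lambda:=\max\big\{\theta(\gamma),\ \rho_f+G_u^f/\gamma\big\}. \tag{B.3}$$

**Choice of $\gamma$.** Since $\rho(M)<1$, the monic polynomial $s\mapsto\det(sI-M)$ has no root in $[1,\infty)$, so $\det(I-M)>0$. By (6),

$$\theta(\gamma_0)=q+\alpha C_1+\alpha C_2\gamma_0=1-\frac{\det(I-M)}{1-\rho_f}<1.$$

By continuity, we can choose $\gamma>\gamma_0$ with $\theta(\gamma)<1$. The inequality $\gamma>\gamma_0$ also gives $\rho_f+G_u^f/\gamma<1$, so $\lambda<1$.

Taking $r=V(z_k)$ in (B.3) gives $V(z_k)\le\lambda^kV(z_0)$ by induction, and (8) follows. The iterates do not depend on which minimizer was fixed in Section 2, so the minimizer is unique. ∎

## Appendix C. Proof of Theorem 4.1

In Appendix B, the linearization point enters only through the last term of (B.2). The bound that Lemma 3.1 gives for this term holds at any point where $V\le r$. Thus (B.3) holds for Algorithm 2 whenever $jT\le k<(j+1)T$, $V(z_k)\le r$ and $V(z_{jT})\le r$.

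Take $r=V(z_{jT})$. Since $\lambda r\le r$, induction on $k$ gives $V(z_k)\le\lambda V(z_{jT})$ for $jT<k\le(j+1)T$. Induction on $j$ completes the proof. ∎
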